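# A Short Proof of the O(1/k) Rate of the Fast Dual Gradient Method for Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Nedić, Ozdaglar and Teboulle proposed a distributed fast dual gradient method for the Network Utility Maximization (NUM) problem. For strongly concave utilities and under Slater's condition, they showed that its dual values converge at rate $O(1/k^2)$ and the associated primal points at rate $O(1/k)$. The proofs known to us first establish that the dual function has a Lipschitz gradient, and then invoke the theory of accelerated methods. We give a short direct proof, with the same assumptions and constants, which never differentiates the dual function. It consists of one inequality for the Lagrangian and one induction. The same induction yields an $O(1/k)$ bound for the rates that the sources actually transmit, which are computed from extrapolated prices.

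## 1 Introduction

In the *Network Utility Maximization* (NUM) problem [7, 9], sources with fixed routes share links of limited capacity, and the total utility of their rates is to be maximized. Dual methods decentralize this task: links post prices, and each source responds to the price of its route. Beck, Nedić, Ozdaglar and Teboulle [2] combined this scheme with Nesterov's acceleration [12, 3] and with stepsizes that each link computes locally. Their main result, the conjunction of Theorems 3.1 and 3.3 of [2], assumes strongly concave utilities and Slater's condition. It states that the dual error is $O(1/k^2)$ and that the primal distance and the infeasibility are $O(1/k)$. The primal objective error is also $O(1/k)$ when the objective is Lipschitz.

The result has been extended in several directions [4, 6, 8, 10, 11]. The shortest complete argument we know is the textbook one [1, Chapters 5, 10 and 12], carried out in a weighted norm. It establishes, in turn,

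1. the differentiability of the dual function and a formula for its gradient;
2. the Lipschitz continuity of this gradient;
3. a descent lemma;
4. the proximal gradient inequality;
5. a telescoping estimate for the dual values;
6. a bound on the primal distance in terms of the dual error.

The first two steps rest on the duality between strong convexity and smoothness, as in [1, 2, 4], or on Danskin's theorem and optimality conditions, as in [6, 13].

In this paper, we replace steps 1–4 by the sum of two one-line inequalities, one for the sources and one for the links (Lemma 2.1). We then carry out steps 5 and 6 with a potential that is a function of the primal variable. Evaluating it at three points gives the dual rate, the primal rate, and a rate for the transmitted flows (Theorem 3.1). The argument uses no conjugate functions, gradients, subgradients or descent lemma, and the local stepsizes are justified by the inequality $2ab\le a^2+b^2$.

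The telescoping device in step 5 is that of Beck and Teboulle [3] and Tseng [18], and the idea of step 6 is that of [2]. Our contribution is the removal of the smoothness theory and the use of the potential as a function on the primal space. The algorithm is unchanged.

Section 2 sets up the problem and proves the one-step inequality. Section 3 derives the convergence rates and specializes them to NUM, and Section 4 concludes. Statement and equation numbers quoted from [2] refer to its February 2013 version.

### 1.1 Notation and Basics

The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$. For a diagonal matrix $\mathbf D$ with positive diagonal, $\|\mathbf v\|_{\mathbf D}^2=\mathbf v^T\mathbf D\mathbf v$. The componentwise positive part is $[\cdot]_+$, the all-ones vector is $\mathbf e$, and $\|\mathbf A\|_{2,\infty}$ is the largest Euclidean norm of a row of $\mathbf A$.

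A real function $\varphi$ on a convex set $X$ is *$\mathbf D$-strongly concave* if, for all $\mathbf x,\mathbf y\in X$ and $\gamma\in[0,1]$,

$$\varphi(\gamma\mathbf x+(1-\gamma)\mathbf y)\ge\gamma\varphi(\mathbf x)+(1-\gamma)\varphi(\mathbf y)+\tfrac12\gamma(1-\gamma)\|\mathbf x-\mathbf y\|_{\mathbf D}^2 .$$

Adding an affine function preserves this property. If, in addition, $X\subseteq\mathbb R^n$ is nonempty and closed and $\varphi$ is upper semicontinuous, then $\varphi$ has a unique maximizer $\mathbf y$ [1, Theorem 5.25]. Bounding the left side above by $\varphi(\mathbf y)$, rearranging, dividing by $\gamma$ and letting $\gamma\downarrow0$ gives

$$\varphi(\mathbf x)\le\varphi(\mathbf y)-\tfrac12\|\mathbf x-\mathbf y\|_{\mathbf D}^2\qquad\text{for all }\mathbf x\in X. \tag{1.1}$$

## 2 The Resource Allocation Problem

Following [2], we treat NUM as an instance of

$$\text{(P)}\qquad g_{\rm opt}=\max\{g(\mathbf x):\ \mathbf A\mathbf x\le\mathbf c,\ \mathbf x\in X\},$$

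where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf c\in\mathbb R^m$.

**Assumption 1.** *The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $g:X\to\mathbb R$ is upper semicontinuous and $\boldsymbol\Sigma$-strongly concave, where $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\sigma=\min_i\sigma_i>0$.*

**Assumption 2.** *Some point in the relative interior of $X$ satisfies $\mathbf A\mathbf x\le\mathbf c$.*

The general model of [2] is the case $\boldsymbol\Sigma=\sigma\mathbf I$. Semicontinuity is used there as well, in the proof of Lemma 2.2. Under these assumptions (P) has a unique solution $\mathbf x^*$.

### 2.1 The Lagrangian and the Dual Problem

For every $\boldsymbol\lambda\in\mathbb R^m$, nonnegative or not, define

$$F(\mathbf x,\boldsymbol\lambda)=g(\mathbf x)-\boldsymbol\lambda^T(\mathbf A\mathbf x-\mathbf c),\qquad 
\mathbf x(\boldsymbol\lambda)=\operatorname*{argmax}_{\mathbf x\in X}F(\mathbf x,\boldsymbol\lambda),\qquad 
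q(\boldsymbol\lambda)=F(\mathbf x(\boldsymbol\lambda),\boldsymbol\lambda).$$

By Lagrange duality [15, Theorem 28.2], Assumptions 1 and 2 imply that $q_{\rm opt}=\min_{\boldsymbol\lambda\ge\mathbf 0}q(\boldsymbol\lambda)$ is attained and equals $g_{\rm opt}$. Fix any dual solution $\boldsymbol\lambda^*$. Since $q(\boldsymbol\lambda^*)=g_{\rm opt}$ and $\mathbf x^*$ is feasible,

$$F(\mathbf x,\boldsymbol\lambda^*)\le g_{\rm opt}\le F(\mathbf x^*,\boldsymbol\lambda)\qquad\text{for all }\mathbf x\in X,\ \boldsymbol\lambda\ge\mathbf 0. \tag{2.1}$$

Infeasibility and objective error are both controlled by the distance to $\mathbf x^*$. Indeed, for $\mathbf x\in X$ we have $\mathbf A\mathbf x-\mathbf c\le\mathbf A(\mathbf x-\mathbf x^*)$, so

$$[\mathbf A\mathbf x-\mathbf c]_+\le\|\mathbf A\|_{2,\infty}\|\mathbf x-\mathbf x^*\|\,\mathbf e,\qquad |g(\mathbf x)-g_{\rm opt}|\le L_g\|\mathbf x-\mathbf x^*\|, \tag{2.2}$$

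where the second bound requires $g$ to be $L_g$-Lipschitz on $X$.

Theorem 3.1 of [2] applies to any dual sequence, however it is generated. Its argument is already very short, and we include it for completeness.

**Proposition 2.1** ([2]). *Let Assumptions 1 and 2 hold. If $\boldsymbol\lambda^k\ge\mathbf 0$ and $q(\boldsymbol\lambda^k)-q_{\rm opt}\le C/k^2$, then $\|\mathbf x(\boldsymbol\lambda^k)-\mathbf x^*\|\le\sqrt{2C/\sigma}\,/k$. By (2.2), the corresponding bounds follow for the infeasibility and, when $g$ is Lipschitz, for the objective error.*

*Proof.* By (1.1) and (2.1), $\frac\sigma2\|\mathbf x(\boldsymbol\lambda^k)-\mathbf x^*\|^2\le q(\boldsymbol\lambda^k)-F(\mathbf x^*,\boldsymbol\lambda^k)\le q(\boldsymbol\lambda^k)-q_{\rm opt}$. □

### 2.2 A One-Step Inequality

The stepsizes are the reciprocals of the diagonal entries of a positive definite diagonal matrix $\mathbf W$. We ask only that

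$$2\,|\boldsymbol\delta^T\mathbf A\mathbf d|\le\|\mathbf d\|_{\boldsymbol\Sigma}^2+\|\boldsymbol\delta\|_{\mathbf W}^2\qquad\text{for all }\mathbf d\in\mathbb R^n,\ \boldsymbol\delta\in\mathbb R^m. \tag{2.3}$$

This is the condition $\mathbf W\succeq\mathbf A\boldsymbol\Sigma^{-1}\mathbf A^T$ of Giselsson [6]. By the Cauchy–Schwarz inequality, it holds for $\mathbf W=L\mathbf I$ whenever $L\ge\|\mathbf A\|^2/\sigma$. In Section 3.2 we check it for the local stepsizes of [2].

**Lemma 2.1.** *Let Assumption 1 and (2.3) hold. Given $\boldsymbol\eta\in\mathbb R^m$, set $\mathbf y=\mathbf x(\boldsymbol\eta)$ and $\boldsymbol\lambda=[\boldsymbol\eta+\mathbf W^{-1}(\mathbf A\mathbf y-\mathbf c)]_+$. Then, for all $\mathbf x\in X$ and $\boldsymbol\mu\ge\mathbf 0$,*

$$2F(\mathbf x,\boldsymbol\lambda)+\|\boldsymbol\lambda-\boldsymbol\mu\|_{\mathbf W}^2\le2F(\mathbf y,\boldsymbol\mu)+\|\boldsymbol\eta-\boldsymbol\mu\|_{\mathbf W}^2. \tag{2.4}$$

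*Proof.* Let $\boldsymbol\delta=\boldsymbol\lambda-\boldsymbol\eta$. Since $\mathbf y$ maximizes $F(\cdot,\boldsymbol\eta)$, inequalities (1.1) and (2.3) give

$$2F(\mathbf x,\boldsymbol\lambda)-2F(\mathbf y,\boldsymbol\lambda)\le-\|\mathbf x-\mathbf y\|_{\boldsymbol\Sigma}^2-2\boldsymbol\delta^T\mathbf A(\mathbf x-\mathbf y)\le\|\boldsymbol\delta\|_{\mathbf W}^2 .$$

For each $l$ we have $(\mathbf A\mathbf y-\mathbf c)_l\le(\mathbf W\boldsymbol\delta)_l$, with equality unless $\lambda_l=0$. As $\boldsymbol\mu\ge\mathbf 0$, it follows that

$$2F(\mathbf y,\boldsymbol\lambda)-2F(\mathbf y,\boldsymbol\mu)=2(\boldsymbol\mu-\boldsymbol\lambda)^T(\mathbf A\mathbf y-\mathbf c)\le2(\boldsymbol\mu-\boldsymbol\lambda)^T\mathbf W\boldsymbol\delta .$$

Add the two inequalities. Their right sides sum to $\|\boldsymbol\mu-\boldsymbol\eta\|_{\mathbf W}^2-\|\boldsymbol\mu-\boldsymbol\lambda\|_{\mathbf W}^2$. □

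Inequalities of this shape are standard for primal-dual splitting methods [5]. Maximized over $\mathbf x$, (2.4) becomes a familiar form of the proximal gradient inequality [3, 18]. The closest statement we know for dual methods is that of Tran-Dinh [16, Lemma 1 and Eq. (26)], which is obtained through the smoothness of the dual function.

## 3 Convergence of the Fast Dual Method

### 3.1 The Method and its Rate

The scheme below is the method (3.10)–(3.12) of [2], with the dual gradient written out.

> **Fast Weighted Dual Method**
>
> **Step 0.** Choose $\boldsymbol\lambda^0\in\mathbb R^m$, and set $\boldsymbol\eta^1=\boldsymbol\lambda^0$ and $t_1=1$.
>
> **Step k** ($k\ge1$). Compute
>
> $$\mathbf y^k=\mathbf x(\boldsymbol\eta^k),\qquad \boldsymbol\lambda^k=[\boldsymbol\eta^k+\mathbf W^{-1}(\mathbf A\mathbf y^k-\mathbf c)]_+,$$
>
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \boldsymbol\eta^{k+1}=\boldsymbol\lambda^k+\frac{t_k-1}{t_{k+1}}(\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}).$$

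Put $t_0=0$. For $k\ge1$ we have $t_k^2-t_k=t_{k-1}^2$. Since $t_{k+1}\ge t_k+\frac12$, we also have $t_k\ge(k+1)/2$.

**Theorem 3.1.** *Let Assumptions 1 and 2 and condition (2.3) hold. Set $\mathbf x^k=\mathbf x(\boldsymbol\lambda^k)$ and $R=\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|_{\mathbf W}$. Then, for all $k\ge1$,*

$$q(\boldsymbol\lambda^k)-q_{\rm opt}\le\frac{2R^2}{(k+1)^2},\qquad 
\|\mathbf x^k-\mathbf x^*\|_{\boldsymbol\Sigma}\le\frac{2R}{k+1},\qquad 
\|\mathbf y^{k+1}-\mathbf x^*\|_{\boldsymbol\Sigma}\le\frac{4R}{k+1}.$$

*Proof.* Let $\mathbf v^0=\boldsymbol\lambda^0-\boldsymbol\lambda^*$, let $\mathbf v^k=t_k\boldsymbol\lambda^k-(t_k-1)\boldsymbol\lambda^{k-1}-\boldsymbol\lambda^*$ for $k\ge1$, and define on $X$

$$P_k(\mathbf x)=2t_k^2\big(F(\mathbf x,\boldsymbol\lambda^k)-g_{\rm opt}\big)+\|\mathbf v^k\|_{\mathbf W}^2 .$$

For $k\ge1$, take $\boldsymbol\mu=(1-1/t_k)\boldsymbol\lambda^{k-1}+\boldsymbol\lambda^*/t_k$. This vector is nonnegative (for $k=1$ it equals $\boldsymbol\lambda^*$). The definitions of $\mathbf v^k$ and $\boldsymbol\eta^k$ give

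$$t_k(\boldsymbol\lambda^k-\boldsymbol\mu)=\mathbf v^k,\qquad t_k(\boldsymbol\eta^k-\boldsymbol\mu)=\mathbf v^{k-1}.$$

Because $F(\mathbf y^k,\cdot)$ is affine,

$$t_k^2\big(F(\mathbf y^k,\boldsymbol\mu)-g_{\rm opt}\big)=t_{k-1}^2\big(F(\mathbf y^k,\boldsymbol\lambda^{k-1})-g_{\rm opt}\big)+t_k\big(F(\mathbf y^k,\boldsymbol\lambda^*)-g_{\rm opt}\big),$$

and the last term is nonpositive by (2.1). Thus Lemma 2.1, applied at $\boldsymbol\eta^k$ and multiplied by $t_k^2$, yields

$$P_k(\mathbf x)\le P_{k-1}(\mathbf y^k)\qquad\text{for all }\mathbf x\in X. \tag{3.1}$$

Since $P_0\equiv R^2$, induction shows that $P_k\le R^2$ on $X$. At $\mathbf x^k$ this gives $2t_k^2(q(\boldsymbol\lambda^k)-q_{\rm opt})\le R^2$, and the first bound follows.

The point $\mathbf x^k$ maximizes $P_k$, so (1.1) gives

$$P_k(\mathbf x)\le R^2-t_k^2\|\mathbf x-\mathbf x^k\|_{\boldsymbol\Sigma}^2\qquad\text{for all }\mathbf x\in X .$$

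Every point at which $P_k\ge0$ therefore lies within $R/t_k\le 2R/(k+1)$ of $\mathbf x^k$ in the norm $\|\cdot\|_{\boldsymbol\Sigma}$. By (2.1), $\mathbf x^*$ is such a point, which proves the second bound. So is $\mathbf y^{k+1}$, because $P_k(\mathbf y^{k+1})\ge P_{k+1}(\mathbf x^*)\ge0$ by (3.1). The triangle inequality gives the third bound. □

The third bound matters for the implementation. The method computes $\mathbf y^k$ and not $\mathbf x^k$, and Proposition 2.1 does not apply directly to $\boldsymbol\eta^k$, which may have negative entries. In a related setting, Treskatis, Moyers-Gonzalez and Price [17, Section 3.4] consider the primal point at the extrapolated multiplier and leave it without a convergence guarantee. An $O(1/k)$ bound for $\mathbf y^k$ can also be derived from the Lipschitz continuity of $\mathbf x(\cdot)$ and an estimate of $\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}$. The proof above needs neither.

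### 3.2 The Distributed Method for NUM

Let $\mathcal S$ and $\mathcal L$ be the finite sets of sources and links. Write $\mathcal L(i)$ for the route of source $i$ and $\mathcal S(l)$ for the users of link $l$, and take all these sets to be nonempty. Source $i$ has a continuous utility $u_i$ that is strongly concave with parameter $\sigma_i>0$ on $I_i=[0,M_i]$, and link $l$ has capacity $c_l$. The NUM problem is (P) with

$$g(\mathbf x)=\sum_{i\in\mathcal S}u_i(x_i),\qquad X=\prod_{i\in\mathcal S}I_i,\qquad A_{li}=\begin{cases}1&l\in\mathcal L(i),\\0&\text{otherwise.}\end{cases}$$

Summing the strong concavity inequalities of the $u_i$ verifies Assumption 1. Assumption 2 holds whenever all capacities are positive. The weights of [2] are

$$W_{ll}=\sum_{i\in\mathcal S(l)}\frac{|\mathcal L(i)|}{\sigma_i}. \tag{3.2}$$

With these weights, the updates of $\mathbf y^k$ and $\boldsymbol\lambda^k$ become

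$$y_i^k=\operatorname*{argmax}_{x_i\in I_i}\Big\{u_i(x_i)-x_i\sum_{l\in\mathcal L(i)}\eta_l^k\Big\},\qquad 
\lambda_l^k=\Big[\eta_l^k+\frac1{W_{ll}}\Big(\sum_{i\in\mathcal S(l)}y_i^k-c_l\Big)\Big]_+ .$$

The extrapolation acts on each link separately. Hence a source needs only the price of its route, and a link needs only data from its own users.

**Theorem 3.2.** *For the NUM problem above, under Assumption 2, run the method with the weights (3.2). Let $R=\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|_{\mathbf W}$ and $\varepsilon_k=2R/(\sqrt\sigma\,(k+1))$. Then, for all $k\ge1$:*

*(1) $q(\boldsymbol\lambda^k)-q_{\rm opt}\le2R^2/(k+1)^2$.*

*(2) $\|\mathbf x^k-\mathbf x^*\|\le\varepsilon_k$.*

*(3) $[\mathbf A\mathbf x^k-\mathbf c]_+\le\|\mathbf A\|_{2,\infty}\,\varepsilon_k\,\mathbf e$.*

*(4) If $g$ is $L_g$-Lipschitz on $X$, then $|g(\mathbf x^k)-g_{\rm opt}|\le L_g\varepsilon_k$.*

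*Parts (2)–(4) also hold with the transmitted rates $\mathbf y^{k+1}$ in place of $\mathbf x^k$ and $2\varepsilon_k$ in place of $\varepsilon_k$.*

*Proof.* Summing

$$2|\delta_ld_i|\le\frac{\sigma_i}{|\mathcal L(i)|}\,d_i^2+\frac{|\mathcal L(i)|}{\sigma_i}\,\delta_l^2$$

over all pairs $(i,l)$ with $l\in\mathcal L(i)$ gives (2.3). Now apply Theorem 3.1 and (2.2), using $\sqrt\sigma\,\|\cdot\|\le\|\cdot\|_{\boldsymbol\Sigma}$. □

Part (1) is Theorem 3.3 of [2]. Parts (2)–(4) are the conclusions of Theorem 3.1 of [2] for this method, with $C=2R^2$ and with $k+1$ in place of $k$. A similar entrywise estimate underlies the diagonal preconditioning of Pock and Chambolle [14].

**Remark 3.1.** For NUM with positive capacities, the two results cited in the proof can also be dispensed with. Primal maximizers exist by compactness. The function $q$ is a supremum of affine functions and satisfies $q(\boldsymbol\lambda)\ge g(\mathbf 0)+\mathbf c^T\boldsymbol\lambda$, so it has a minimizer $\boldsymbol\lambda^*$ over the nonnegative orthant. Lemma 2.1, with $\boldsymbol\eta=\boldsymbol\mu=\boldsymbol\lambda^*$ and $\mathbf x=\mathbf x(\boldsymbol\lambda)$, gives

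$$2q(\boldsymbol\lambda)+\|\boldsymbol\lambda-\boldsymbol\lambda^*\|_{\mathbf W}^2\le2q(\boldsymbol\lambda^*),$$

so $\boldsymbol\lambda=\boldsymbol\lambda^*$. This fixed point relation says that $\mathbf y=\mathbf x(\boldsymbol\lambda^*)$ is feasible and that $(\boldsymbol\lambda^*)^T(\mathbf A\mathbf y-\mathbf c)=0$. Hence $q(\boldsymbol\lambda^*)=g(\mathbf y)\le g_{\rm opt}\le F(\mathbf x^*,\boldsymbol\lambda^*)\le q(\boldsymbol\lambda^*)$, which proves (2.1).

## 4 Conclusion

For strongly concave utilities and under Slater's condition, the convergence theorem of [2] follows from the single inequality $P_k(\mathbf x)\le P_{k-1}(\mathbf y^k)$. This inequality requires only the quadratic decay of the Lagrangian around its maximizer, a sign check for the projection, and the stepsize condition (2.3). It gives the original dual and primal bounds without any smoothness theory for the dual function, and it covers the transmitted rates at the cost of a factor of two.

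## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.

[2] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle. Optimal distributed gradient methods for network resource allocation problems. Preprint, February 21, 2013. Published as: An $O(1/k)$ gradient method for network resource allocation problems. *IEEE Transactions on Control of Network Systems*, 1(1):64–73, 2014.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[4] A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42(1):1–6, 2014.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

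[6] P. Giselsson. Improving fast dual ascent for MPC – Part I: The distributed case. arXiv:1312.3012, 2013.

[7] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252, 1998.

[8] D. Kim and J. A. Fessler. Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization. arXiv:1609.09441, 2016.

[9] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 7(6):861–874, 1999.

[10] I. Necoara and V. Nedelcu. Distributed dual gradient methods and error bound conditions. arXiv:1401.4398, 2014.

[11] I. Necoara and A. Patrascu. Iteration complexity analysis of dual first order methods for conic convex programming. *Optimization Methods and Software*, 31(3):645–678, 2016.

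[12] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269(3):543–547, 1983.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[14] T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In *IEEE International Conference on Computer Vision*, pages 1762–1769, 2011.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] Q. Tran-Dinh. Construction and iteration-complexity of primal sequences in alternating minimization algorithms. arXiv:1511.03305, 2015.

[17] T. Treskatis, M. A. Moyers-Gonzalez, and C. J. Price. An accelerated dual proximal gradient method for applications in viscoplasticity. arXiv:1509.05084, 2015.

[18] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.
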